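# Multi-Unit Network Auctions for Unit-Demand Bidders with the Welfare and Revenue Guarantees of the Single-Item Case

Claude

*Autonomous unpublished manuscript*

## Abstract

For one item, the Information Diffusion Mechanism is strategyproof and has two guarantees on every network. Its welfare is at least the optimum that remains when the most harmful single bidder stops inviting. Its revenue is that of a VCG auction among the branches of the network. For $k$ identical units and unit-demand bidders, the first two extensions turned out not to be strategyproof, and the best published guarantee we know of is a $1/k$ fraction of this welfare benchmark.

We give a deterministic, polynomial-time, strategyproof mechanism for this setting that meets both benchmarks in full, for every $k$, every network and all valuations. It wastes no unit and never pays a bidder. It also yields a strategyproof position auction on networks. Among deterministic mechanisms that never pay bidders, both guarantees are tight. In that class the welfare guarantee cannot be extended to distinct items, to complementary units, or to diminishing marginal values.

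## 1 Introduction

In a network auction the seller knows only her neighbors, and everyone else takes part only if invited. An invitee is also a competitor, so the mechanism must make both truthful bidding and full invitation dominant. Efficiency is then incompatible with individual rationality and budget balance [Takanashi et al., 2019]. The question is how much of the network's value the seller can still obtain.

For one item, the Information Diffusion Mechanism (IDM) of Li et al. [2017] gives a clean answer. Its winner has the highest value in the market that would exist without her own invitations. The seller earns the second-highest of the branches' top bids. Here a *branch* consists of a bidder whom no single bidder can shut out, together with everyone she can shut out. The seller therefore earns as much as if she could deal directly with each branch as one buyer.

The extension to $k$ units has been pursued since 2018. GIDM [Zhao et al., 2018] and DNA-MU [Kawasaki et al., 2020] are not strategyproof. LDM [Liu et al., 2023] is guaranteed to match the Vickrey auction among the seller's neighbors, a benchmark that ignores everyone further away. MUDAN [Fang et al., 2023] has a guarantee that reaches into the network, but loses a factor $k$. Guo et al. [2025] showed that allocation rules with *invitation-promoted monotonicity* (IP-MON) are implementable by critical payments, and gave a repair of DNA-MU in this class. Their work does not determine how good an IP-MON rule can be. As we show, the repaired mechanism can be arbitrarily worse than not advertising at all. Appendix A discusses related work further.

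### 1.1 Our Contributions

The main results concern $k$ identical units and unit-demand bidders. They use no prior, no bound on values, no randomization and no large-market assumption.

(1) We show that the winning test of DNA-MU becomes IP-MON when bidders are examined **in increasing order of their bids**. The critical payments have a closed form. We call the result the Ascending Network Auction (ANA).

(2) We prove that ANA keeps both guarantees of IDM without loss (Theorem 3.1). Rank by rank, its winners are at least as valuable as the efficient winners of the market in which its lowest winner invites nobody. Its revenue is at least the VCG revenue among the branches.

(3) We prove that the guarantees are tight among deterministic, individually rational, strategyproof mechanisms that never pay bidders. Any such mechanism with the welfare guarantee is held arbitrarily close to both benchmarks on some tree, while the optimum is arbitrarily larger (Theorem 4.4).

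(4) We extend ANA to position auctions (Theorem 5.1). For the class of mechanisms in (3), we show that the welfare guarantee is unattainable with two distinct items, with a bidder who needs two units, or with diminishing marginal values for three units (Theorem 5.2).

Proofs not given in the main text are in Appendices B and C.

## 2 Preliminaries

### 2.1 Network Auction Model

A seller $s$ has $k$ identical units and invites a nonempty set $r_s$ of bidders. Bidder $i$ wants one unit. Her private type is $\theta_i=(v_i,r_i)$, where $v_i\ge0$ is her value and $r_i$ is the set of bidders she can invite, which may be any set. She may report any $(v_i',r_i')$ with $v_i'\ge0$ and $r_i'\subseteq r_i$.

A profile of reports defines a finite digraph of invitations. Let $N$ be the set of bidders reachable from $s$, let $n=|N|$, and let $E$ be the set of edges among $N\cup\{s\}$. A mechanism $(f,p)$ selects a set $W\subseteq N$ of at most $k$ winners, with $f_i=1$ exactly for $i\in W$, and charges payments $p_i$. Bidders outside $N$ pay nothing and their reports are ignored. Utilities are $f_iv_i-p_i$. We write $\mathrm{SW}=\sum_{i\in W}v_i$ and $\mathrm{Rev}=\sum_i p_i$.

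**Definition 2.1.** A mechanism is

- *individually rational* (IR) if bidding the true value always gives nonnegative utility;
- *strategyproof* (SP) if reporting $(v_i,r_i)$ is a dominant strategy;
- *non-wasteful* (NW) if $|W|=\min\{k,n\}$ on every profile;
- *no-reward* if all payments are nonnegative. This implies weak budget balance.

Write $i\prec j$, and say that $j$ is *above* $i$, if $j$ bids more than $i$. Ties are broken by a fixed order of identities. For $S\subseteq N$, let $v^t(S)$ be the $t$-th highest bid in $S$, or $0$ if $|S|<t$. Let $\mathrm{OPT}(S)=\sum_{t=1}^k v^t(S)$.

**Definition 2.2 (Invitational Domination).** Bidder $i$ *dominates* $j$ if every path from $s$ to $j$ contains $i$. Let $T_i$ be the set of bidders dominated by $i$, including $i$. Let
$$R_i=(N\setminus T_i)\cup\{i\},$$
which is the market that remains if $i$ invites nobody. Let $N^0$ be the set of bidders dominated by no other bidder. The sets $T_b$ with $b\in N^0$ are the *branches*.

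Domination is the ancestor relation of a tree rooted at $s$. Hence $j\in T_i\setminus\{i\}$ implies $T_j\subseteq T_i\setminus\{i\}$, and the branches partition $N$. Also $r_s\subseteq N^0\subseteq R_i$ for all $i$.

### 2.2 Strategyproof Network Auctions

**Definition 2.3 (IP-MON [Guo et al., 2025]).** An allocation rule is IP-MON if, with the other reports fixed, a bidder who wins with $(v_i',r_i')$ also wins with every $(v_i,r_i)$ such that $v_i\ge v_i'$ and $r_i\supseteq r_i'$.

The *critical bid* $v_i^*(r_i)$ is the infimum of the bids with which $i$ wins when she invites $r_i$. It is $\infty$ if there are none.

**Theorem 2.1 (from Theorem 4.4 of Guo et al. [2025]).** An IP-MON rule in which winners pay their critical bids and losers pay nothing is IR and SP.

Indeed, a true bid with invitations $r_i'$ gives utility $\max\{v_i-v_i^*(r_i'),0\}$, and no other bid gives more. IP-MON gives $v_i^*(r_i)\le v_i^*(r_i')$ for $r_i'\subseteq r_i$.

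### 2.3 Welfare and Revenue Benchmarks

**Definition 2.4.** The *robust optimum* and the *branch revenue* of a profile are
$$\Lambda=\min_{i\in N}\mathrm{OPT}(R_i),\qquad \Pi=\mathrm{OPT}(N)-\sum_{b\in N^0}\big(\mathrm{OPT}(N)-\mathrm{OPT}(N\setminus T_b)\big).$$

Thus $\Pi$ is the VCG revenue when each branch is a single buyer whose marginal values are its members' values. For $k=1$, IDM has welfare at least $\Lambda$ and revenue $\Pi$.

If $n\le k$, then $\Pi=0$. If $n>k$, let $q_b$ be the number of the $k$ highest bidders that lie in $T_b$. The VCG payment of this branch is the sum of the $q_b$ outside bids that it displaces, so
$$\Pi=\sum_{b\in N^0}\sum_{t=1}^{q_b}c_b(t),\qquad c_b(t)=v^{k-t+1}(N\setminus T_b).\tag{1}$$

We have $N^0\subseteq R_i$ and $c_b(t)\ge v^k(N^0\setminus\{b\})\ge v^{k+1}(N^0)$. Therefore
$$\Lambda\ge \mathrm{OPT}(N^0),\qquad \Pi\ge k\,v^{k+1}(N^0).\tag{2}$$
So the benchmarks are at least the welfare and revenue of the Vickrey auction on $N^0$, and hence of the one on $r_s$. They can be arbitrarily larger. For example, if no bidder can shut out more than an $\alpha$ share of the value of an efficient allocation, then $\Lambda\ge(1-\alpha)\mathrm{OPT}(N)$, however deep the valuable bidders lie.

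## 3 $k$-unit Network Auction

### 3.1 Counterexamples for Existing Mechanisms

DNA-MU examines bidders by distance from the seller. If $k'$ units are left and $W$ is the set of winners so far, it serves $i$ when
$$v_i\ge v^{k'}\big(N\setminus(T_i\cup W)\big).\tag{3}$$
The repair DNA-MU-R of Guo et al. [2025] keeps this order. While units remain, it serves $i$ when $v_i\ge v^k(N\setminus T_i)$.

MUDAN explores the network from the seller and picks one explored bidder per round as a winner. It explores the neighbors of winners. It explores the neighbors of a non-winner only once the explored non-winners outnumber the remaining units.

**Proposition 3.1.** For $k=2$, DNA-MU-R guarantees no positive fraction of $\Lambda$ in welfare or of $\Pi$ in revenue. MUDAN guarantees at most a $1/k$ fraction of either.

*Proof.* Both mechanisms are IR, so revenue is at most welfare. Let $\varepsilon>0$ be small.

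For DNA-MU-R, the seller invites $x$ of value $1$ and $a$ of value $\varepsilon$. Bidder $a$ invites $b$ of value $2\varepsilon$, who invites two bidders of value $2$. Then $x$ fails the test, while $a$ and $b$ pass it. The welfare is $3\varepsilon$, whereas $\Lambda=\mathrm{OPT}(r_s)=1+\varepsilon$ and $\Pi=1$.

For MUDAN, attach two paths to the seller. Each has $k-1$ bidders of value $\varepsilon$ followed by $k$ bidders of value $1$, so $\Lambda=\Pi=k$. While at least two units remain, there are only two explored non-winners. The first $k-1$ units therefore go to bidders of value $\varepsilon$, and the welfare is at most $1+(k-1)\varepsilon$. ∎

### 3.2 Reason and a Correction

Test (3) raises the price as units are sold. DNA-MU-R gives this up, which is why $b$ wins in the first example. The difficulty with (3) is that, in the distance order, it depends on *which* bidders have already won. An invitation can change that set in a way that hurts the inviter.

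Now examine the bidders from the lowest bid to the highest. All earlier winners are then below $i$, so their identities do not matter to her. Define
$$h_i=\big|\{j\in N\setminus T_i: j\succ i\}\big|,$$
the number of higher bidders whom $i$ cannot shut out. Up to ties, (3) says that more than $h_i$ units are left.

> **Algorithm 1: Ascending Network Auction (ANA)**
>
> 1. Compute $T_i$ and $h_i$ for all $i\in N$. Set $W\leftarrow\emptyset$.
> 2. For each $i\in N$ in increasing order of $\prec$: let $k_i=k-|W|$, and add $i$ to $W$ if $h_i<k_i$.
> 3. Let $L=N\setminus W$, and let $w_i=|W\cap T_i|$ for each $i$.
> 4. Each winner $i$ pays $v^{w_i}(L\setminus T_i)$. Losers pay nothing.

So a winner whose subtree contains $w$ winners pays the $w$-th highest losing bid outside that subtree. If no bidder dominates another, ANA is the Vickrey auction.

**Theorem 3.1 (Main Theorem).** For every number $k$ of identical units and unit-demand bidders, ANA is IR, SP, NW and no-reward, and runs in time $O(n|E|)$. On every profile,
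$$\mathrm{SW}\ge\Lambda\qquad\text{and}\qquad \mathrm{Rev}\ge\Pi .$$

Table 1 runs ANA on the example in Guo et al. [2025] on which DNA-MU is manipulable. There $k=3$, the edges are $s\to A$, $s\to B$, $B\to F$ and $B\to C\to D\to H$, and we break the tie by $C\prec A$. ANA has welfare $14$ and revenue $9$. The figures reported there for DNA-MU-R give welfare $11$ and revenue $5$.

| Bidder | $B$ | $C$ | $A$ | $H$ | $F$ | $D$ |
|---|---|---|---|---|---|---|
| Bid | 1 | 4 | 4 | 5 | 6 | 7 |
| $h_i$ | 1 | 2 | 3 | 2 | 1 | 0 |
| $k_i$ | 3 | 2 | 2 | 2 | 2 | 1 |
| Wins | yes | no | no | no | yes | yes |
| Payment | 0 | 0 | 0 | 0 | 5 | 4 |

*Table 1: A run of ANA.*

## 4 Monotonicity and Guarantees

### 4.1 A Counting Lemma

Both the incentive and the welfare analysis rest on one inequality. Call $U\subseteq N$ an *upper set* if $i\in U$ and $j\succ i$ imply $j\in U$. From now on $W$ denotes the final set of winners.

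**Lemma 4.1.** Let $U$ be an upper set, and let $u$ be a bidder such that $T_u\setminus U$ contains a winner. Then
$$|W\setminus U|+|U\cap R_u|\le k .$$

*Proof.* Let $y$ be the highest winner in $T_u\setminus U$. Let $d$ be the number of winners below $y$, and let $e$ be the number of winners above $y$ and outside $U$. Then $|W\setminus U|=d+1+e$.

By the choice of $y$, those $e$ winners lie outside $T_u$, hence outside $T_y$. Every member of $U\cap R_u$ is above $y$. Such a member also lies outside $T_y$: either she is outside $T_u$, or she is $u$ and then $u\ne y$. The two groups are disjoint, so $h_y\ge e+|U\cap R_u|$.

Since $y$ wins, $h_y\le k_y-1=k-d-1$. Combining the two bounds proves the claim. ∎

**Corollary 4.1.** If $T_i$ contains a winner below $i$, then $i$ wins.

*Proof.* Apply Lemma 4.1 with $u=i$ and $U=\{j:j\succeq i\}$. It gives $(k-k_i)+(h_i+1)\le k$, that is, $h_i<k_i$. ∎

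**Lemma 4.2.** ANA selects exactly $\min\{k,n\}$ winners.

### 4.2 Invitation-Promoted Monotone Allocation

When a bidder invites more neighbors, her own count $h_i$ is unchanged and the counts of others can only grow. The bidders already present below her therefore leave her at least as many units. A newcomer could take a unit first, but then Corollary 4.1 ensures that she wins as well.

**Theorem 4.1.** The allocation rule of ANA is IP-MON.

**Lemma 4.3.** The critical bid of a winner $i$ is $v^{w_i}(L\setminus T_i)$.

Equivalently, $i$ pays the lowest price $\lambda\ge0$ at which fewer than $k$ bidders outside $T_i$ are winners or bid more than $\lambda$. This is the clinching condition of Ausubel [2004], applied to the subtree $T_i$.

Invitations can strictly help. Let $k=2$ and let the seller invite $a$ and $x$, of values $1$ and $2$. Let $a$ invite a bidder of value $4$. If $x$ invites nobody, she loses. If she invites a bidder of value $3$, she wins at price $1$. So ANA is not degenerated in the sense of Guo et al. [2025].

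### 4.3 Welfare and Revenue

**Theorem 4.2.** Let $z$ be the lowest winner of ANA. Then $v^t(W)\ge v^t(R_z)$ for $t=1,\dots,k$. In particular, $\mathrm{SW}\ge\mathrm{OPT}(R_z)\ge\Lambda$.

Many bidders may be able to shut out valuable competitors, and every one of them must be given the right incentives. Theorem 4.2 says that the total welfare cost is at most the damage that one of them could do alone. If the lowest winner dominates nobody else, the outcome is efficient.

**Theorem 4.3.** For every bidder $u$, the winners of ANA in $T_u$ together pay at least $\sum_{t=1}^{w_u}v^t(L\setminus T_u)$. Moreover, $\mathrm{Rev}\ge\Pi$.

*Proof of Theorem 3.1.* IR and SP follow from Theorem 4.1, Lemma 4.3 and Theorem 2.1. NW is Lemma 4.2, and payments are nonnegative by definition. The two bounds are Theorems 4.2 and 4.3. Each $T_i$ is found by one graph search. After sorting, each $h_i$, $w_i$ and payment is found by one scan of the bidders. ∎

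### 4.4 Tightness

One might hope to beat the benchmarks at least when the network holds far more value than they count. Without rewards or randomization this is impossible, even if only the weaker welfare bound in (2) is required.

**Theorem 4.4.** Let $\mathcal M$ be a deterministic, IR, SP, no-reward mechanism with $\mathrm{SW}\ge\mathrm{OPT}(N^0)$ on every profile. Fix $0<c_1<\dots<c_k$, $\varepsilon>0$ and $M>c_k+\varepsilon$. There is a profile whose network is a tree and on which
$$\mathrm{OPT}(N)=kM,\qquad \Lambda=\Pi=\sum_{t=1}^k c_t,\qquad \mathrm{Rev}^{\mathcal M}\le \mathrm{SW}^{\mathcal M}\le\sum_{t=1}^k c_t+\varepsilon .$$

## 5 Beyond Identical Units and Unit Demand

### 5.1 Position Auctions

Let there be $m$ slots with public qualities $\alpha_1\ge\dots\ge\alpha_m\ge\alpha_{m+1}=0$. Bidder $i$ wants one slot and values slot $t$ at $\alpha_tv_i$. Put $\delta_k=\alpha_k-\alpha_{k+1}$. Write $W_k$, $p^{(k)}$, $\Lambda_k$ and $\Pi_k$ for the winners, payments and benchmarks with $k$ units, and let $W_0=\emptyset$.

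**Theorem 5.1.** On every profile, $W_1\subseteq W_2\subseteq\cdots$. For $k\le\min\{m,n\}$, give slot $k$ to the unique bidder in $W_k\setminus W_{k-1}$. Charge each bidder $i$ the amount $\sum_{k=1}^m\delta_kp_i^{(k)}$. This deterministic mechanism is IR, SP and no-reward.

Its welfare is at least $\sum_k\delta_k\Lambda_k$, and hence at least the optimal welfare of $N^0$. Its revenue is at least the VCG revenue of the position auction among the branches.

### 5.2 Combinatorial and Multi-Demand Bidders

For general valuations, let $\mathrm{OPT}(S)$ be the largest welfare attainable by the bidders in $S$, and define $\Lambda$ as before.

**Theorem 5.2.** In each of the following settings, no deterministic, IR, SP, no-reward mechanism has $\mathrm{SW}\ge\Lambda$ on every profile.

1. There are two distinct items, and each bidder wants one publicly known item.
2. There are two identical units, and each bidder is publicly known either to want one unit or to need both.
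3. There are three identical units, and bidders have private diminishing marginal values.

The third case is the least expected, since ordinary clinching auctions handle diminishing marginal values without loss.

## 6 Discussion

For unit-demand bidders, selling $k$ identical units over a network admits the same two guarantees as selling one. An IP-MON rule achieves them with no referral rewards.

Our lower bounds concern deterministic no-reward mechanisms, and Theorem 5.2 concerns the exact guarantee. They do not rule out gains from rewards or randomization, or approximations to $\Lambda$ in richer settings. Strategyproofness also does not cover false identities. In the example of Section 4.2 the invitee of $x$ loses, so $x$ would profit from inventing her. Whether both guarantees are compatible with Sybil-proofness for $k\ge2$ is left open.

## A Omitted Related Work

Li et al. [2017] introduced the model and IDM, and Li et al. [2020] characterized strategyproof single-item network auctions. The single-item value of $\Pi$ also serves as a revenue bound in Zhang and Tang [2023]. Takanashi et al. [2019] found the manipulation of GIDM, and Guo et al. [2024] that of DNA-MU.

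ANA takes its winning test from Kawasaki et al. [2020] and its implementability criterion from Guo et al. [2025]. Its prices follow the clinching idea of Ausubel [2004]. Xiao et al. [2022] used clinching on networks earlier, for bidders with budgets and with priorities given by distance. What is new here is the combination of test (3) with the increasing order of bids, and the guarantees that follow from it.

The closest earlier guarantee is that of Fang et al. [2023]. MUDAN obtains a $1/k$ fraction of the optimum among the bidders not shut out by its *last-selected* winner, and hence at least $\Lambda/k$. They also prove that $1/k$ is optimal for that benchmark among non-wasteful no-reward mechanisms. This is consistent with Theorem 4.2, which refers to the *lowest* winner. ANA meets their bound as well: when $n\ge k$, its last winner $y$ has $k_y=1$, so $h_y=0$ and $y$ is the highest bidder in $R_y$.

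LDM [Liu et al., 2023] and an extension of MUDAN allow diminishing marginal values. Theorem 5.2 shows that no deterministic no-reward mechanism can attain $\Lambda$ there. Zhang et al. [2026] obtain approximate efficiency with randomized mechanisms for values in a known bounded range.

## B Omitted Contents from Section 4

### B.1 Proof of Lemma 4.2

A bidder wins only if $k_i>h_i\ge0$, so there are at most $k$ winners. If nobody loses, there are $n$ winners. Otherwise let $j$ be the highest loser. At least $h_j\ge k_j$ bidders are above $j$, and all of them win. So all $k$ units are sold. ∎

### B.2 Proof of Theorem 4.1

It suffices to change the bid and the invitations one at a time.

**Valuation.** Suppose that $i$ wins and raises her bid, and let $S$ be the set of bidders she overtakes. Each bidder below her old position has the same bidders above her as before. The run is therefore unchanged up to that position.

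If some member of $S\cap T_i$ wins in the new run, then $i$ wins by Corollary 4.1. Otherwise $k_i$ falls by at most $|S\setminus T_i|$. Since $h_i$ falls by exactly $|S\setminus T_i|$, the inequality $h_i<k_i$ is preserved.

**Invitation.** Suppose that $i$ wins when she invites $r_i'$, and let $r_i\supseteq r_i'$. Primes refer to the profile with $r_i'$. We have $N'\subseteq N$.

For $j\in N'$, the set $N\setminus T_j$ consists of the bidders reachable from $s$ by a path avoiding $j$. Adding edges can only enlarge it, so $h_j\ge h_j'$. A path avoiding $i$ uses no new edge. Hence $h_i=h_i'$ and $N\setminus N'\subseteq T_i$.

If some bidder of $N\setminus N'$ below $i$ wins in the new run, then $i$ wins by Corollary 4.1. Otherwise only members of $N'$ take units before $i$ is examined. When a bidder with count $h$ is examined, the number $\sigma$ of remaining units becomes
$$g(\sigma,h)=\sigma-\mathbf 1[h<\sigma].\tag{4}$$
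On the integers, $g$ is nondecreasing in both arguments. Both runs start with $k$ units and examine $N'$ in the same order. By induction, $k_j\ge k_j'$ for every $j\in N'$ with $j\preceq i$. Thus $h_i=h_i'<k_i'\le k_i$, and $i$ wins. ∎

### B.3 Proof of Lemma 4.3

If $n\le k$, everybody wins with any bids, and both quantities are $0$. Let $n>k$, so that $|W|=k$. The symbols $W$, $L$ and $w_i$ refer to the original profile.

Let $i$ change her bid to $\beta\le v_i$, and let $B$ be the set of bidders now below her. Each member of $B$ has the same bidders above her as before, so the run on $B$ is unchanged. Hence $i$ now wins if and only if
$$|N\setminus(B\cup T_i)|<k-|W\cap B|=|W\setminus B| .$$
Put $\ell=|L\setminus(B\cup T_i)|$. Subtracting $|W\setminus(B\cup T_i)|$ from both sides turns the condition into
$$\ell<|(W\cap T_i)\setminus B| .\tag{5}$$

If $W\cap T_i\cap B=\emptyset$, then (5) says $\ell<w_i$. Otherwise $i$ wins in the new run by Corollary 4.1, so (5) holds, and it implies $\ell<w_i$. In both cases, $i$ wins if and only if $\ell<w_i$.

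Let $\pi=v^{w_i}(L\setminus T_i)$. If $\beta<\pi$, then $\ell\ge w_i$ and $i$ loses. If $\beta>\pi$, then $\ell<w_i$ and $i$ wins. She wins at $\beta=v_i$, so $\pi\le v_i$. Her critical bid is therefore $\pi$. ∎

### B.4 Proof of Theorem 4.2

If $n\le k$, then $W=N$ and the claim is immediate. Otherwise $|W|=k$. Fix $t\le k$. We may assume $t\le|R_z|$, since otherwise $v^t(R_z)=0$.

Let $U$ be the upper set whose lowest member is the $t$-th highest bidder of $R_z$. Then $|U\cap R_z|=t$. If $z\in U$, all $k$ winners lie in $U$. If $z\notin U$, Lemma 4.1 applies with $u=z$ and gives $|W\setminus U|\le k-t$. In both cases at least $t$ winners lie in $U$, so $v^t(W)\ge v^t(R_z)$. Summing over $t$ gives $\mathrm{SW}\ge\mathrm{OPT}(R_z)$. ∎

### B.5 Proof of Theorem 4.3

List the winners in $T_u$ as $i_1,\dots,i_{w_u}$ in nondecreasing order of $|T_i|$. Every other winner dominated by $i_t$ comes earlier in the list, so $w_{i_t}\le t$. Since $T_{i_t}\subseteq T_u$,
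$$p_{i_t}=v^{w_{i_t}}(L\setminus T_{i_t})\ge v^t(L\setminus T_u).$$
Summing over $t$ proves the first claim.

If $n\le k$, then $\Pi=0$. Let $n>k$ and fix $b\in N^0$. The set $L\setminus T_b$ is obtained from $N\setminus T_b$ by deleting $k-w_b$ bidders. Hence, for $1\le t\le w_b$,
$$v^t(L\setminus T_b)\ge v^{k-w_b+t}(N\setminus T_b)=c_b(w_b-t+1).$$
The branches partition $N$, so
$$\mathrm{Rev}\ge\sum_{b\in N^0}\sum_{t=1}^{w_b}c_b(t).\tag{6}$$

It remains to replace $w_b$ by the efficient quantity $q_b$. Let $\lambda=v^k(N)$. Exactly $k-q_b$ of the $k$ highest bidders lie outside $T_b$. Thus $c_b(t)\le\lambda$ for $t\le q_b$, and $c_b(t)\ge\lambda$ for $q_b<t\le k$. Whether $w_b\ge q_b$ or $w_b<q_b$, it follows that
$$\sum_{t=1}^{w_b}c_b(t)-\sum_{t=1}^{q_b}c_b(t)\ge\lambda\,(w_b-q_b).$$
The right-hand sides sum to zero, because $\sum_bw_b=\sum_bq_b=k$. By (1) and (6), $\mathrm{Rev}\ge\Pi$. ∎

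### B.6 Proof of Theorem 4.4

The next lemma is stated so that it also applies in the settings of Theorem 5.2.

**Lemma B.1.** Let $\mathcal M$ be deterministic, IR, SP and no-reward.

(a) Let $i$ want a single unit or a single bundle. If she receives it with the report $(v',\emptyset)$, then, with the other reports fixed, she receives it with every report $(v,r)$ such that $v>v'$.

(b) Let there be $k$ identical units, with unit demand or diminishing marginal values, and suppose that $\mathrm{SW}\ge\mathrm{OPT}(N^0)$ on every profile. Let $z\in r_s$ invite nobody, and let the other bidders in $N$ report at least $k$ marginal values that are at least $\gamma>0$. If $z$ receives $t\ge1$ units, she pays at least $t\gamma$. In particular, she receives nothing if all her marginal values are below $\gamma$.

*Proof.* (a) By IR, the report $(v',\emptyset)$ is charged at most $v'$. So the type $(v,r)$ can get positive utility by making that report. By SP her truthful utility is positive. As she is never paid, she must receive what she wants.

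(b) Suppose that $z$ pays less than $t\gamma$. Choose $\gamma'<\gamma$ such that $t\gamma'$ exceeds her payment. Consider the type of $z$ that values each of $t$ units at $\gamma'$ and can invite all of $N\setminus\{z\}$. This type gets positive utility by making the original report.

If she reports truthfully, every other bidder $j$ is reached by the path $s\to z\to j$, and also by an old path, which avoids $z$. So $N^0=N$ and the outcome is efficient. Since $\gamma'<\gamma$, she receives nothing and her utility is at most zero. This contradicts SP. The last sentence of (b) follows from IR. ∎

We now prove the theorem. Put $c_0=0$ and $C=\sum_{t=1}^kc_t$. Choose $\delta>0$ such that $2k\delta$ is less than $\varepsilon$ and less than every gap $c_t-c_{t-1}$. The seller invites bidders $o_1,\dots,o_k$ with values $c_1,\dots,c_k$, who invite nobody, and a bidder $a_0$ of value $0$. Everyone else will lie in the branch of $a_0$, so $\mathrm{OPT}(N^0)=C$ throughout.

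We construct profiles $\theta^1,\dots,\theta^k$ and bidders $a_1,\dots,a_k$. To form $\theta^t$, let $a_{t-1}$ invite a set $B_t$ of $k$ new bidders, each reporting $(c_t+\delta,\emptyset)$. If $t\ge2$, also raise the value of $a_{t-1}$ to $c_{t-1}+2\delta$. We claim that some member of $B_t$ wins in $\theta^t$, and we call her $a_t$.

For $1\le j<t$, if $a_j$ switches to $(c_j+\delta,\emptyset)$, the reachable profile becomes $\theta^j$, where she wins. By Lemma B.1(a), all of $a_1,\dots,a_{t-1}$ win in $\theta^t$. By Lemma B.1(b), all of $o_1,\dots,o_t$ lose.

Suppose that no member of $B_t$ wins. The other $k-t+1$ units can then go only to $o_{t+1},\dots,o_k$ and to bidders of value at most $c_{t-1}+\delta$. Hence
$$\mathrm{SW}\le\sum_{j=1}^{t-1}(c_j+2\delta)+\sum_{j=t+1}^kc_j+c_{t-1}+\delta<C .$$
This contradicts the welfare assumption and proves the claim.

Finally, raise the value of $a_k$ to $c_k+2\delta$ and let her invite $k$ new bidders of value $M$. By Lemma B.1(a), the winners are $a_1,\dots,a_k$. So $\mathrm{SW}=C+2k\delta\le C+\varepsilon$, and IR gives $\mathrm{Rev}\le\mathrm{SW}$. On this profile $\mathrm{OPT}(N)=kM$ and $\Lambda=\mathrm{OPT}(R_{a_0})=C$. The $k$ highest bidders all lie in $T_{a_0}$, so $\Pi=C$ by (1). ∎

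## C Omitted Contents from Section 5

### C.1 Proof of Theorem 5.1

The counts $h_i$ do not depend on $k$, and the map (4) is nondecreasing in $\sigma$. So at every step, the run with $k+1$ units has at least as many units left as the run with $k$. Hence $W_k\subseteq W_{k+1}$. By Lemma 4.2, $|W_k\setminus W_{k-1}|=1$ for $k\le n$.

Bidder $i$ receives quality $\sum_k\delta_k\mathbf 1[i\in W_k]$. Under any report, her utility is therefore the $\delta$-weighted sum of her utilities in the $k$-unit auctions. The same holds for payments, welfare and revenue. Since $\delta_k\ge0$, Theorem 3.1 gives IR, SP, no-reward, welfare at least $\sum_k\delta_k\Lambda_k$ and revenue at least $\sum_k\delta_k\Pi_k$.

The optimal welfare of a set $S$ in the position auction is $\sum_k\delta_k\sum_{t\le k}v^t(S)$. With (2), this gives the comparison with $N^0$. The formula for VCG revenue in Definition 2.4 is linear in the optimal welfare function. So $\sum_k\delta_k\Pi_k$ is the VCG revenue among the branches. ∎

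### C.2 Proof of Theorem 5.2

Suppose that such a mechanism exists. Since $\Lambda\ge\mathrm{OPT}(N^0)$, the welfare hypothesis of Lemma B.1(b) holds.

**Settings 1 and 2.** The seller invites $a$ and $b$. In setting 1 they want different items, and each can invite a rival of value $3$ for her own item. In setting 2 they want one unit each, and both can invite the same rival, who values the pair at $3$.

The following holds for all positive values $v_a$ and $v_b$.

- If neither invites, then $\Lambda=v_a+v_b$, so both win.
- If only $a$ invites, then $a$ wins by Lemma B.1(a), so her invitee cannot be satisfied. Still $\Lambda=v_a+v_b$, so $b$ wins too. The case where only $b$ invites is symmetric.
- If both invite, then both win, by the previous case and Lemma B.1(a).

With $v_a=v_b=1$, the last profile has welfare $2$. But $\Lambda=4$ in setting 1 and $\Lambda=3$ in setting 2, a contradiction.

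**Setting 3.** The seller invites $x$, $o$ and $a$, and the only other edges are $a\to b\to y$. Bidders $a$, $b$ and $o$ want one unit each, with values $1$, $1$ and $1/4$. We vary the vectors of marginal values of $x$ and $y$. On all these profiles $\Lambda=\mathrm{OPT}(\{x,o,a\})$. We first record two facts.

*(F1) If $x$ has at most two positive marginal values, then $a$ receives a unit.* If $a$ reports $(1/2,\emptyset)$, the outcome must be efficient on $\{x,o,a\}$, so she receives a unit. Now apply Lemma B.1(a).

*(F2) If $x=(c,0,0)$ with $c\ge1$, then $b$ also receives a unit.* If $b$ reports $(1/2,\emptyset)$, then $o$ receives nothing by Lemma B.1(b). As $\Lambda=c+5/4>c+1$, bidder $b$ receives a unit. Now apply Lemma B.1(a).

Consider five profiles in turn.

1. **$x=(13,0,0)$, $y=(12,12,12)$.** Bidders $a$ and $b$ receive units. If $x$ received none, the welfare would be at most $14<\Lambda=14.25$. So $x$ receives exactly one unit, and pays at most $13$.

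2. **$x=(14,10,0)$, $y=(12,12,12)$.** By deviating to profile 1, $x$ can get utility at least $1$. By Lemma B.1(b) she pays at least $12$ per unit, so zero, two or three units would give her utility at most $0$. She therefore receives exactly one unit. Bidder $a$ also receives a unit. If $y$ received none, the welfare would be at most $16<\Lambda=25$. So $y$ receives exactly one unit, and pays at most $12$.

3. **$x=(15,0,0)$, $y=(16,16,16)$.** By Lemma B.1(b), $x$ receives nothing. Bidders $a$ and $b$ receive units. Since $\Lambda=16.25$, bidder $y$ receives the remaining unit, and pays at most $16$.

4. **$x=(15,0,0)$, $y=(17,0,0)$.** By deviating to profile 3, $y$ can get positive utility, so she receives a unit. So do $a$ and $b$. Hence $x$ receives nothing and has utility at most $0$.

5. **$x=(14,10,0)$, $y=(17,0,0)$.** By deviating to profile 2, $y$ can get positive utility, so she receives a unit. So does $a$. Hence $x$ receives at most one unit. If she received one, she would pay at most $14$, and in profile 4 she would gain by reporting $(14,10,0)$. So $x$ receives nothing.

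In profile 5 the welfare is at most $17+1+1=19$, while $\Lambda=25$. This is a contradiction. ∎
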